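# Oracle property and iteration complexity of the local quadratic approximation algorithm for high-dimensional longitudinal ordinal data

Claude

*Autonomous unpublished manuscript*

**Abstract:** Oracle theorems for SCAD-penalized generalized estimating equations (GEE) assert that a good solution exists. The estimate used in practice is the output of the local quadratic approximation, or modified Newton–Raphson, algorithm. We prove the oracle property for this output in the cumulative logit model with $n$ subjects, $p$ parameters and $s$ active parameters. The algorithm starts from a model with no covariates. It runs first under working independence with step halving, and then with full steps under an estimated working correlation that is held fixed. We assume fixed numbers of occasions and categories, bounded sub-Gaussian covariates, nondegenerate second moments, category probabilities bounded away from zero, and $s^2\log^3(np)=o(n)$. The tuning parameter must exceed a large multiple of $\sqrt{\log(np)/n}$, and the nonzero slopes must exceed a large multiple of the tuning parameter. With perturbation constant $(np)^{-2}$, and with probability tending to one, $O(\log^2(np)\log n)$ iterations then identify the true variables and reach the oracle estimator up to $o(n^{-1/2})$. We also give a deterministic bound for linear estimating equations, and an example in which the first stage cannot be omitted.

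**Keywords:** longitudinal ordinal data; penalized generalized estimating equations; local quadratic approximation; oracle property; iteration complexity

**Mathematics Subject Classification:** 62F12, 62J07, 62J12, 90C26

## 1. Introduction

Biomedical studies often record an ordinal outcome at several visits, together with a large number of covariates of which few are relevant. Generalized estimating equations [1] suit such data because they need no joint likelihood. Wang et al. [2] combined them with the smoothly clipped absolute deviation (SCAD) penalty, and Chen and Yin [3] carried this method over to ordinal responses. Both papers show that some approximate solution has the oracle property, by checking that the oracle estimator is such a solution. Both compute their estimates by a modified Newton–Raphson iteration. Since the penalized equations can have many solutions, the theorems do not cover the computed estimates.

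The iteration has a long history. Fan and Li [4] introduced it as the local quadratic approximation (LQA), and noted that it cannot restore a deleted variable. Hunter and Li [5] added a small perturbation to the weights and identified the result as a majorization algorithm. Johnson et al. [6] applied it to estimating functions. Zou and Li [7] proposed the local linear approximation as a replacement, and later high-dimensional theory has mostly concerned methods other than LQA. Fan et al. [8] proved that the local linear approximation reaches the oracle estimator from a good initial estimator. Zhang [9] and Fan et al. [10] obtained the optimal order of signal strength with a sequence of convex relaxations. Wang et al. [11] used a path of tuning parameters, and Loh and Wainwright [12] used gradient steps with an $L_1$ side constraint. These results rely on an objective function, which GEE in general lack. For estimating equations, selection results in exponential dimension appear in [13], and Zhou and Zhang [14] compute their estimator through weighted lasso problems.

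Less is known about reweighted ridge iterations such as LQA. Dai et al. [15] proved an oracle property for a related iteration with $p<n$ and a consistent starting value. For convex $L_1$ minimization, Daubechies et al. [16] obtained a local linear rate, and Kümmerle et al. [17] obtained a global rate whose iteration count grows linearly with $p$. We know of no earlier theorem showing that LQA finds the oracle estimator when $p>n$, even for least squares.

This paper provides such a theorem. Under the conditions of Section 3, we prove the following.

- With working independence and step halving, LQA reaches the squared error $O_p(s/n+w\zeta^2)$ from every starting value with bounded penalized loss. Here $\zeta$ is the tuning parameter and $w$ counts the weak slopes. The start may omit every relevant variable.
- When no slope is weak, the full-step GEE iteration converges to a point within $o(n^{-1/2})$ of the oracle estimator from an explicit neighborhood of the true parameter. The output of the first stage lies in this neighborhood.
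- Each stage needs $O(\log^2(1/\epsilon)\log n)$ iterations, where $\epsilon=o(1/(np))$ is the perturbation constant.

No convex relaxation, tuning path or side constraint is used, and the SCAD shape parameter may be any $a>2$.

The difficulty is that LQA can make almost no progress for many consecutive steps. We overcome it by showing that no coordinate of the linearized score can stay above $2\zeta$ for more than $O(\log(1/\epsilon))$ steps. This turns a large error into a definite decrease over each window of that length. Three supporting ideas come from earlier work: bounding sparsity by the penalized loss [18, 19], separating weak from strong coefficients [9, 10], and geometric growth from a small initial value, which was used for a different algorithm in [20].

Section 2 describes the model and the algorithm. Section 3 states the results, and Section 4 proves them. Section 5 shows by an example that the first stage cannot be omitted in general.

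**Notation:** The Euclidean, $L_1$ and maximum norms are $\|\cdot\|$, $\|\cdot\|_1$ and $\|\cdot\|_\infty$. For a matrix, $\|\cdot\|$ is the spectral norm. For an integer $k\ge1$, put $\|v\|_{(k)}^2=\|v\|^2+\|v\|_1^2/k$. The subvector of $v$ indexed by $\mathcal A$ is $v_{\mathcal A}$. The quantities $p,s,\zeta,\epsilon$ and the true parameter may depend on $n$.

## 2. Preliminaries

### 2.1. Generalized estimating equations for ordinal responses

Subject $i=1,\dots,n$ has responses $Y_{ij}\in\{1,\dots,q+1\}$ and covariates $x_{ij}$ at occasions $j=1,\dots,m$, where $m$ and $q$ are fixed. We assume
$$\operatorname{logit}P(Y_{ij}\le r\mid x_{i1},\dots,x_{im})=\phi_r+x_{ij}^T\delta=\gamma_{ijr},\qquad r=1,\dots,q. \tag{2.1}$$
Write $\beta=(\phi^T,\delta^T)^T\in\mathbb R^p$, with true value $\beta_0$. Stack the linear predictors as $\gamma_i=X_i\beta\in\mathbb R^{mq}$. Let $y_i$ collect the indicators $I(Y_{ij}=r)$ for $r\le q$, let $\pi_i(\beta)$ be its mean, and put $G_i=\partial\pi_i^T/\partial\gamma_i$. Given working covariances $V_i(\beta)$, define
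$$S(\beta)=\frac1n\sum_{i=1}^nX_i^TG_iV_i^{-1}(y_i-\pi_i),\qquad H(\beta)=\frac1n\sum_{i=1}^nX_i^TG_iV_i^{-1}G_i^TX_i. \tag{2.2}$$

We use two choices of $V_i$. The first is that of [3], namely $V_i=A_i^{1/2}\hat RA_i^{1/2}$, where $A_i=\operatorname{diag}\{\pi_{ijr}(1-\pi_{ijr})\}$ and $\hat R$ is positive definite. The second is *working independence*, where $V_i$ is block diagonal with the multinomial covariance matrices as blocks. In the second case $H$ is the Fisher information and $S=-\nabla f$, where
$$f(\beta)=-\frac1n\sum_{i=1}^n\sum_{j=1}^m\log\pi_{ijY_{ij}}(\beta).$$
We set $f=\infty$ unless $\phi_1<\dots<\phi_q$.

Let $\mathcal A$ index the intercepts and the nonzero slopes of $\beta_0$. Put $s=|\mathcal A|$ and $\mathcal N=\mathcal A^c$. For a vector $b$ that vanishes on $\mathcal N$, we measure error by
$$\Phi(\beta;b)=\|\beta-b\|^2+\zeta\|\beta_{\mathcal N}\|_1.$$

### 2.2. The modified Newton–Raphson algorithm

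The SCAD derivative is $q_\zeta(u)=\zeta$ for $0\le u\le\zeta$ and $q_\zeta(u)=(a\zeta-u)_+/(a-1)$ for $u>\zeta$, with $a>2$ fixed. We do not penalize the intercepts. Throughout, $0<\zeta\le1$ and $0<\epsilon\le1/e$. Let $E(\beta)$ be the diagonal matrix with entries
$$e_j=\frac{q_\zeta(|\beta_j|)}{\epsilon+|\beta_j|}$$
for penalized coordinates and $e_j=0$ otherwise. The algorithm is
$$\{H(\beta^t)+E(\beta^t)\}d^t=S(\beta^t)-E(\beta^t)\beta^t,\qquad \beta^{t+1}=\beta^t+\alpha_td^t. \tag{2.3}$$
Slopes below a small cut-off are set to zero after the last iteration.

Following [5], define the perturbed penalty
$$P(\beta)=\sum_{j\text{ penalized}}\int_0^{|\beta_j|}\frac{u\,q_\zeta(u)}{\epsilon+u}\,du,\qquad F=f+P.$$
Each summand is $\zeta$-Lipschitz, is constant for $|\beta_j|\ge a\zeta$, and is at least $\zeta\{\min(|\beta_j|,\zeta)-\epsilon\}/2$. It is also concave in $\beta_j^2$, because $q_\zeta(u)/(\epsilon+u)$ is nonincreasing. Hence
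$$P(\beta+v)\le P(\beta)+v^TE(\beta)\beta+\tfrac12v^TE(\beta)v. \tag{2.4}$$

We run (2.3) in two forms.

**Stage I** uses working independence. Its step $\alpha_t$ is the largest $\alpha\in\{1,1/2,1/4,\dots\}$ for which
$$F(\beta^t+\alpha d^t)\le F(\beta^t)-\tfrac{\alpha}{4}(d^t)^T\{H(\beta^t)+E(\beta^t)\}d^t. \tag{2.5}$$

**Stage II** uses either choice of $V_i$, holds $\hat R$ fixed, and takes $\alpha_t=1$.

**Remark 1.** Stage II is the update used in [2, 3]. A GEE iteration is customarily started from the unpenalized independence fit, which is unavailable when $p>mn$. Stage I replaces that fit.

## 3. Asymptotic theory for the algorithm

Put $\ell=\log(np)$ and $T=\log(1/\epsilon)$. Fix constants $M\ge1$ and $F_0\ge m\log(q+1)$. In the conditions below, $A$ is a sufficiently large constant depending only on $m,q,a,M,F_0$.

(C1) The pairs $(y_i,X_i)$ are independent and identically distributed and satisfy (2.1). The entries of $X_i$ are bounded by $M$. For every unit vector $v$, $\mathrm E\exp(\|X_iv\|^2/M^2)\le2$ and $\mathrm E\|X_iv\|^2\ge1/M$.

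(C2) Almost surely, all $q+1$ true category probabilities and all eigenvalues of $\operatorname{Cov}(y_i\mid X_i)$ are at least $1/M$.

(C3) $np\epsilon\to0$, $\zeta\ge A\sqrt{\ell/n}$ and $s\zeta^2\le1$.

(C4) If $\hat R$ is used, then $\|\hat R-\bar R\|=O_p(\sqrt{s/n})$ for a nonrandom symmetric $\bar R$ with eigenvalues in $[1/M,M]$. It need not be the true correlation matrix.

(C5) $s^2T^3=o(n)$, and every nonzero slope has magnitude at least $A\zeta$.

**Remark 2.** Take $\epsilon=(np)^{-2}$, so that $T=2\ell$. The conditions then allow $s^2\log^3(np)=o(n)$ and slopes of order $\sqrt{\log(np)/n}$. For $p\ge n$, this order of signal strength is necessary for exact selection already in the linear model [21]. By comparison, the existence theorem in [3] needs $s^3=o(n)$, $p=o(n^2)$ and slopes of larger order than $s\log^2n/\sqrt n$.

The first theorem is global, and it places no lower bound on the nonzero slopes.

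**Theorem 1.** Assume (C1)–(C3), and let $w$ be the number of nonzero slopes of magnitude below $A\zeta$. There are constants $c,C>0$ such that, with probability tending to one, the following holds simultaneously for all $\beta^0$ with $F(\beta^0)\le F_0$. Stage I is well defined, $\alpha_t\ge c$, and for all $t\ge0$,
$$\Phi(\beta^t;\beta_0)\le C\big\{e^{-ct/T^2}+\|S_{\mathcal A}(\beta_0)\|^2+w\zeta^2+p\epsilon\zeta\big\}. \tag{3.1}$$
In particular, $\Phi(\beta^t;\beta_0)=O_p(s/n+w\zeta^2)$ uniformly in $t\ge CT^2\log n$.

The *empty model*, given by $\delta=0$ and $\phi_r=\log\{r/(q+1-r)\}$, has $F=m\log(q+1)$. It is therefore always an admissible start.

For Stage II, let $\bar S$ be $S$ with $\hat R$ replaced by $\bar R$. Let $\bar H$ be the expectation of $H(\beta_0)$ after the same replacement, and put $\bar M=n\operatorname{Cov}\{\bar S(\beta_0)\}$. Denote their $\mathcal A\times\mathcal A$ blocks by $\bar H_1$ and $\bar M_1$. The *oracle estimator* $\hat\beta^{\rm or}$ solves $S_{\mathcal A}(\beta)=0$ and $\beta_{\mathcal N}=0$ within distance $\sqrt{sT/n}$ of $\beta_0$.

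**Theorem 2.** Assume (C1)–(C5). Start Stage II at any estimator $\beta^0$ with
$$\Phi(\beta^0;\beta_0)=o_p(r_n),\qquad r_n=\min\Big\{\frac\zeta T,\frac1{sT^2}\Big\}. \tag{3.2}$$
There are constants $c,C>0$ such that (1) and (2) hold with probability tending to one.

(1) The oracle estimator exists and is unique. The iterates are well defined and converge, and for all $t\ge0$,
$$\Phi(\beta^t;\hat\beta^{\rm or})\le C\{e^{-ct/T^2}+p\epsilon\zeta\}.$$

(2) Uniformly in $t\ge CT^2\log n$, we have $\|\beta^t-\hat\beta^{\rm or}\|=o(n^{-1/2})$, and every cut-off in $[1/n,\zeta]$ retains exactly the nonzero slopes of $\beta_0$.

(3) Moreover, for any $t_n\ge CT^2\log n$ and any nonrandom unit vectors $v_n\in\mathbb R^s$,
$$\sqrt n\,v_n^T\bar M_1^{-1/2}\bar H_1(\beta^{t_n}-\beta_0)_{\mathcal A}\xrightarrow{d}N(0,1).$$

Together the two theorems give our main conclusion.

**Corollary 1.** Assume (C1)–(C5). Run Stage I from the empty model for at least $CT^2\log n$ iterations, and start Stage II at its output. Then conclusions (1)–(3) of Theorem 2 hold.

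**Remark 3.** Conditions (C3) and (C5) give $s\ell/n=o(r_n)$. Suppose that all nonzero slopes are of the smallest permitted order $\sqrt{\ell/n}$. The intercept-only likelihood fit has squared error $O_p(\|\delta_0\|^2+1/n)=O_p(s\ell/n)$, so it satisfies (3.2). In this case Stage II alone recovers all relevant variables, although it starts with none of them.

The argument also covers linear estimating equations, including the penalized least squares problem of [4] and linear GEE with a fixed working correlation. Fix $0<\mu\le1/4$ and $L\ge1$. Call a square matrix $\Lambda$ *regular at level $k$* if, for all $u,v$,
$$v^T\Lambda v\ge2\mu\Big(\|v\|^2-\frac{\|v\|_1^2}{64k}\Big),\qquad |u^T\Lambda v|\le L\|u\|_{(k)}\|v\|_{(k)}. \tag{3.3}$$
This is a restricted eigenvalue condition of the type used in [12].

In the next theorem, $\mathcal A$ is any set of $s$ indices containing the unpenalized ones, and $\beta^\circ$ is any vector vanishing on $\mathcal N=\mathcal A^c$. Let $w^\circ$ count the penalized $j\in\mathcal A$ with $|\beta^\circ_j|<(a+16/\mu)\zeta$, and put
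$$\omega=\|S_{\mathcal A}(\beta^\circ)\|^2+w^\circ\zeta^2+p\epsilon\zeta. \tag{3.4}$$

**Theorem 3.** Let $S(\beta)=b-H\beta$, where $H$ is symmetric and regular at level $k$. There are $c,C>0$, depending only on $\mu,L,a$, with the following property. If
$$\|S(\beta^\circ)\|_\infty\le c\zeta\quad\text{and}\quad\Phi(\beta^0;\beta^\circ)+s\zeta^2+p\epsilon\zeta\le ck\zeta^2,$$
then (2.3) with $\alpha_t=1$ is well defined, and for all $t\ge0$,
$$\Phi(\beta^t;\beta^\circ)\le C\{e^{-ct/T^2}\Phi(\beta^0;\beta^\circ)+\omega\}.$$

**Remark 4.** If $\beta^\circ$ is the oracle estimator and $w^\circ=0$, then $\omega=p\epsilon\zeta$. For the start $\beta^0=0$, we have $\Phi(\beta^0;\beta^\circ)=\|\beta^\circ\|^2$.

For general starts, the order $k\zeta^2$ cannot be enlarged. Let $u$ be a unit vector with $64k$ equal nonzero entries, all in $\mathcal N$. Then $H=I-uu^T$ is regular at level $k$. The point $\beta^0=\beta^\circ+8a\zeta\sqrt k\,u$ has $\Phi(\beta^0;\beta^\circ)=64(a^2+a)k\zeta^2$, and $H+E(\beta^0)$ is singular.

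## 4. Proof of main results

The positive constants $c,C$ may change from line to line. Lemmas 1–3 are deterministic, and their constants depend only on $\mu,L,a$. In them, $\beta^\circ$ is a reference vector vanishing on $\mathcal N$. Write $H_t=H(\beta^t)$, $E_t=E(\beta^t)$, $J=-\partial S/\partial\beta^T$ and
$$\Delta^t=\beta^t-\beta^\circ,\qquad\Phi_t=\Phi(\beta^t;\beta^\circ),\qquad D_t=\|d^t\|^2+(d^t)^TE_td^t.$$
By (2.3), the linearized score is
$$g^t:=S(\beta^t)-H_td^t=E_t(\beta^t+d^t). \tag{4.1}$$

The iterates and steps need not have any zero entries. The first lemma shows that (3.3) still controls them.

**Lemma 1.** Suppose $s\le k$, $p\epsilon\le k\zeta$ and $\Phi=\Phi(\beta;\beta^\circ)\le k\zeta^2$. With $E=E(\beta)$, for every $v$,
$$\|\beta-\beta^\circ\|_1^2\le4k\Phi,\qquad\|v\|_1^2\le4k(\|v\|^2+v^TEv).$$
If $H$ is regular at level $k$, then $v^T(H+E)v\ge\mu(\|v\|^2+v^TEv)$.

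*Proof.* First, $\|\beta-\beta^\circ\|_1\le\sqrt{s\Phi}+\Phi/\zeta\le2\sqrt{k\Phi}$. The set $\mathcal A\cup\{j:|\beta_j|>\zeta\}$ has at most $s+\Phi/\zeta^2\le2k$ elements. Over its complement,
$$\sum_j e_j^{-1}=\sum_j(\epsilon+|\beta_j|)/\zeta\le p\epsilon/\zeta+\Phi/\zeta^2\le2k.$$
The Cauchy–Schwarz inequality gives $\|v\|_1\le\sqrt{2k}\{\|v\|+(v^TEv)^{1/2}\}$, which proves the second bound. Substituting it in (3.3) proves the last. □

**Lemma 2.** Let $h=\lfloor4L\log(1+a/\epsilon)\rfloor+1$. Suppose that $d^t,\dots,d^{t+h}$ are defined and that their step lengths are at least $1/L$. Then, for every $j$,
$$(|g_j^t|-2\zeta)_+\le\sum_{\tau=t}^{t+h-1}|g_j^{\tau+1}-g_j^\tau|.$$

*Proof.* Suppose not. By symmetry we may assume that $g_j^\tau>2\zeta$ for all $t\le\tau\le t+h$. By (4.1), the weight $e_j$ is positive at these times, so $|\beta_j^\tau|<a\zeta\le a$. Since $e_j\le\zeta/(\epsilon+|\beta_j^\tau|)$, (4.1) also gives $\beta_j^\tau+d_j^\tau\ge2(\epsilon+|\beta_j^\tau|)$. Hence
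$$\beta_j^{\tau+1}\ge\beta_j^\tau+(\epsilon+|\beta_j^\tau|)/L.$$

The function $z(u)=\operatorname{sign}(u)\log(1+|u|/\epsilon)$ has derivative $1/(\epsilon+|u|)$. On the interval from $u$ to $u+(\epsilon+|u|)/L$, this derivative is at least $1/\{2(\epsilon+|u|)\}$. So $z(\beta_j^\tau)$ increases by at least $1/(2L)$ at each step. It follows that $h/(2L)\le2\log(1+a/\epsilon)$, contrary to the choice of $h$. □

The next lemma is the central estimate. It does not require $S$ to be a gradient.

**Lemma 3.** Let $1\le t_1\le\infty$, and let $\omega$ be given by (3.4). Suppose the following hold for some function $\tilde f$, with $\tilde F=\tilde f+P$.

(A1) $s\le k$, $p\epsilon\le k\zeta$ and $\|S_{\mathcal N}(\beta^\circ)\|_\infty\le\mu\zeta/16$.

(A2) For $t<t_1$, we have $\Phi_t\le k\zeta^2$ and $1/L\le\alpha_t\le1$, and $H_t$ is regular at level $k$. The matrix $J$ is continuous and regular at level $k$ on the convex hull of $\beta^\circ$ and these iterates.

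(A3) For $t\le t_1$,
$$\mu(\|\Delta^t\|^2-\Phi_t/16)\le\tilde f(\beta^t)-\tilde f(\beta^\circ)+S(\beta^\circ)^T\Delta^t\le3L\Phi_t.$$

(A4) For $t<t_1$, $\tilde F(\beta^{t+1})\le\tilde F(\beta^t)-D_t/L+\vartheta\Phi_t$.

If $0\le\vartheta\le c/T^2$ for a small enough constant $c$, then
$$\Phi_t\le C(e^{-ct/T^2}\Phi_0+\omega)\quad(t\le t_1),\qquad D_t\le C(\Phi_t+\omega)\quad(t<t_1).$$

*Proof.* We omit the index $t$ in Steps 1 and 2.

*Step 1: comparing $\tilde F$ with $\Phi$.* Let $Z=\zeta\sum_{j\in\mathcal N}|\beta_j|I(|\beta_j|\le\zeta)$. Let $\mathcal B$ be the set of penalized $j\in\mathcal A$ with $\min(|\beta_j|,|\beta_j^\circ|)<a\zeta$. Each $j\in\mathcal B$ either is counted by $w^\circ$ or has $|\Delta_j|\ge16\zeta/\mu$. With (A1), we obtain
$$\Phi\le2(\|\Delta\|^2+Z),\qquad\max\big\{\zeta\|\Delta_{\mathcal B}\|_1,\ |S(\beta^\circ)^T\Delta|\big\}\le\sqrt{\omega\Phi}+\mu\Phi/16. \tag{4.2}$$

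In $P(\beta)-P(\beta^\circ)$, the coordinates in $\mathcal N$ contribute between $(Z-\omega)/2$ and $\Phi$. Those in $\mathcal A$ contribute at most $\zeta\|\Delta_{\mathcal B}\|_1$ in absolute value. Thus (A3) and (4.2) give
$$\tfrac5{16}\mu\Phi-2\sqrt{\omega\Phi}-\tfrac12\omega\le\tilde F(\beta)-\tilde F(\beta^\circ)\le C(\Phi+\omega).$$
For a suitable constant $C'$, the quantity $Q_t=\tilde F(\beta^t)-\tilde F(\beta^\circ)+C'\omega$ therefore satisfies
$$\mu\Phi_t/4\le Q_t\le C(\Phi_t+\omega),\qquad t\le t_1. \tag{4.3}$$
Since $Q_{t+1}\ge0$, the bound on $D_t$ follows from (A4).

*Step 2: an error bound.* Let $t<t_1$ and $U^2=\sum_{j\in\mathcal A}(|g_j|-2\zeta)_+^2$. Integrate $J$ from $\beta^\circ$ to $\beta$, and apply Lemma 1 and (4.1). This gives
$$2\mu\|\Delta\|^2-\mu\Phi/8\le\{S(\beta^\circ)-S(\beta)\}^T\Delta=S(\beta^\circ)^T\Delta-g^T\Delta-\Delta^THd.$$
Lemma 1 also gives $|\Delta^THd|\le5L\sqrt{\Phi D}$.

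For $j\in\mathcal N$, we have $g_j\Delta_j=e_j(\beta_j+d_j)\beta_j\ge e_j(\beta_j^2-d_j^2)/2$. If also $|\beta_j|\le\zeta$, then $e_j\beta_j^2\ge\zeta(|\beta_j|-\epsilon)$. Hence
$$g_{\mathcal N}^T\Delta_{\mathcal N}\ge(Z-\omega-D)/2.$$
On $\mathcal A\setminus\mathcal B$ we have $g_j=0$, so
$$|g_{\mathcal A}^T\Delta_{\mathcal A}|\le U\sqrt\Phi+2\zeta\|\Delta_{\mathcal B}\|_1.$$
Combining these bounds with (4.2) yields
$$2\mu\|\Delta\|^2+\tfrac12Z-\tfrac5{16}\mu\Phi\le(3\sqrt\omega+U+5L\sqrt D)\sqrt\Phi+\tfrac12(D+\omega).$$
The left side is at least $\mu\Phi/2$, because $\mu\le1/4$. Consequently
$$\Phi_t\le C(U_t^2+D_t+\omega). \tag{4.4}$$

*Step 3: decrease over a window.* Take $h$ from Lemma 2, so that $T\le h\le CT$, and suppose $t+h+1\le t_1$. For $t\le\tau<t+h$,
$$g^{\tau+1}-g^\tau=S(\beta^{\tau+1})-S(\beta^\tau)-H_{\tau+1}d^{\tau+1}+H_\tau d^\tau.$$
A unit vector $u$ supported on $\mathcal A$ has $\|u\|_{(k)}^2\le2$, and Lemma 1 gives $\|d^\tau\|_{(k)}^2\le5D_\tau$. By regularity, $\|(g^{\tau+1}-g^\tau)_{\mathcal A}\|^2\le C(D_\tau+D_{\tau+1})$. Lemma 2 and the Cauchy–Schwarz inequality now give $U_t^2\le Ch\sum_{\tau=t}^{t+h}D_\tau$. By (4.3) and (4.4),
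$$Q_t\le Ch\sum_{\tau=t}^{t+h}D_\tau+C\omega. \tag{4.5}$$

Conditions (A4) and (4.3) imply $Q_{\tau+1}\le(1+C\vartheta)Q_\tau-D_\tau/L$ for all $\tau<t_1$. If $\vartheta T^2$ is small, $Q$ can thus at most double over any $h+1$ steps up to time $t_1$. Summing over the window and using (4.5), we get
$$Q_{t+h+1}\le(1+C\vartheta h-2c/h)Q_t+C\omega/h\le(1-c/h)Q_t+C\omega/h.$$
Iterate this inequality over complete windows, and use the doubling bound on the last incomplete one. This gives $Q_t\le C(e^{-ct/T^2}Q_0+\omega)$ for all $t\le t_1$. The claim follows from (4.3). □

We next record the concentration bounds. The standard probability inequalities used below can be found in [22].

**Lemma 4.** Assume (C1). Let $B_i=B(y_i,X_i)$ be uniformly bounded $mq\times mq$ matrices. Let $1\le k\le n/\ell$ be nonrandom, and fix $0<\theta<1$. With probability tending to one, for all $u,v$,
$$\Big|\frac1n\sum_iu^TX_i^TB_iX_iv-u^T\mathrm E(X_1^TB_1X_1)v\Big|\le C\sqrt{\frac{k\ell}n}\,\|u\|_{(k)}\|v\|_{(k)}, \tag{4.6}$$
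$$\max_{|\mathcal I|\le\theta n}\frac1n\sum_{i\in\mathcal I}\|X_iv\|^2\le C\Big(\theta\log\frac e\theta+\frac{k\ell}n\Big)\|v\|_{(k)}^2. \tag{4.7}$$
Here $C$ does not depend on $k$ or $\theta$. In particular, taking $B_i=I$ gives $n^{-1}\sum_i\|X_iv\|^2\le C\|v\|_{(k)}^2$.

*Proof.* First consider unit vectors with at most $k$ nonzero entries. It suffices to use a $1/4$-net on each support, and these nets contain at most $(9p)^k$ points in total. The summands in (4.6) are sub-exponential, so Bernstein's inequality and a union bound prove (4.6).

For fixed $v$ and $\mathcal I$, Markov's inequality gives
$$P\Big\{\sum_{i\in\mathcal I}\|X_iv\|^2>M^2(|\mathcal I|+x)\Big\}\le e^{-x}.$$
There are at most $(e/\theta)^{\theta n}$ sets $\mathcal I$, and another union bound proves (4.7).

For a general $v$, sort its entries by magnitude and split them into blocks of size $k$. The Euclidean norms of the blocks sum to at most $\|v\|+\|v\|_1/\sqrt k\le\sqrt2\|v\|_{(k)}$. Bilinearity and the triangle inequality extend both bounds. □

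**Proof of Theorem 1.** We work on an event of probability tending to one that does not depend on the starting value.

*Step 1: the sublevel set is bounded.* Put $\psi(u)=\log(1+e^u)$ and $\chi(u)=-\log(1-e^{-u})$. For one occasion,
$$-\log\pi_r=\psi(-\gamma_r)I(r\le q)+\psi(\gamma_{r-1})I(r\ge2)+\chi(\gamma_r-\gamma_{r-1})I(2\le r\le q). \tag{4.8}$$
All three terms are nonnegative and convex, and $\gamma_r-\gamma_{r-1}=\phi_r-\phi_{r-1}$. Hence $f(\beta)$ is at least
$$\frac1n\sum_{i,j}\sum_{r\le q}\big\{I(Y_{ij}=r)(-\gamma_{ijr})_++I(Y_{ij}=r+1)(\gamma_{ijr})_+\big\}.$$

By (C2), this average has mean at least $M^{-1}\mathrm E\|X_1\beta\|$. By (C1) and Hölder's inequality, the mean is therefore at least $c\|\beta\|$. The average is positively homogeneous in $\beta$, and its terms are Lipschitz functions of linear forms with bounded coefficients. Apply symmetrization, contraction and the bounded differences inequality on the $L_1$ unit ball. With probability tending to one,
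$$f(\beta)\ge c\|\beta\|-C\sqrt{\ell/n}\,\|\beta\|_1\quad\text{for all }\beta. \tag{4.9}$$

Suppose $F(\beta)\le F_0$. Then $P(\beta)\le F_0$, so $\zeta\sum_{j>q}\min(|\beta_j|,\zeta)\le2F_0+1$. Thus at most $C/\zeta^2$ coordinates are intercepts or exceed $\zeta$ in magnitude, and the others have $L_1$ norm at most $C/\zeta$. This gives $\zeta\|\beta\|_1\le C(1+\|\beta\|)$. By (4.9),
$$c\|\beta\|\le F_0+CA^{-1}(1+\|\beta\|),$$
so $\|\beta\|\le C$ when $A$ is large.

With probability tending to one, each category has relative frequency at least $1/(2M)$. The $\chi$ terms in (4.8) then bound the gaps $\phi_r-\phi_{r-1}$ from below. Hence $\{F\le F_0\}$ lies in a convex set
$$\mathcal K=\{\beta:\ \|\beta\|+\zeta\|\beta\|_1\le C_1,\ \ \phi_r-\phi_{r-1}\ge c_1\text{ for }2\le r\le q\},$$
where $C_1,c_1$ do not depend on $A$ once $A$ is large. Conditions (C1) and (C2) bound $\|\beta_0\|$ from above and its gaps from below, and $\zeta\|\beta_0\|_1\le\|\beta_0\|$ by (C3). We may therefore assume $\beta_0\in\mathcal K$.

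*Step 2: regularity on $\mathcal K$.* Let $B_i$ be diagonal with entries $I(Y_{ij}\in\{r,r+1\})$. The eigenvalues of $\mathrm E(X_1^TB_1X_1)$ are at least $M^{-2}$. Set $k=\lfloor\kappa n/\ell\rfloor$. By Lemma 4, we can choose small constants $\theta,\kappa$ such that
$$\frac1n\sum_{i\notin\mathcal I}v^TX_i^TB_iX_iv\ge\frac1{2M^2}\Big(\|v\|^2-\frac{\|v\|_1^2}{64k}\Big)\quad\text{whenever }|\mathcal I|\le\theta n. \tag{4.10}$$
For large $A$, (C3) gives $k\zeta^2\ge\kappa A^2/2\ge4C_1^2+C_1+1$. So $s\le k$ and $p\epsilon\le k\zeta$, and every $\beta\in\mathcal K$ satisfies $\Phi(\beta;\beta_0)\le k\zeta^2$ and $\|\beta\|_{(k)}\le C_1$.

It follows that $n^{-1}\sum_i\|X_i\beta\|^2\le C$ on $\mathcal K$. Thus, for each $\beta\in\mathcal K$, all but at most $\theta n$ subjects have $\|X_i\beta\|^2\le C/\theta$. For these subjects, (4.8) shows that the Hessian of the loss in $\gamma_i$ is at least $cB_i$. Their Fisher information is at least $cI\succeq cB_i$, by compactness. For the other subjects, both matrices are positive semidefinite.

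If all gaps are at least $c_1/2$, the first two derivatives of (4.8) are uniformly bounded, and so is the Fisher information. By (4.10) and Lemma 4, both $H(\beta)$ and $J(\beta)=\nabla^2f(\beta)$ are therefore regular at level $k$ on $\mathcal K$, with $\mu,L$ independent of $A$. The upper bound in (3.3) holds wherever the gaps are at least $c_1/2$.

*Step 3: the step lengths.* Suppose $F(\beta^t)\le F_0$. Lemma 1 shows that $d^t$ is well defined. We have $|S(\beta^t)^Td^t|\le C\|d^t\|_{(k)}$ and $(\beta^t)^TE_t\beta^t\le\zeta\|\beta^t\|_1\le C_1$. Hence
$$\mu D_t\le(d^t)^T(H_t+E_t)d^t=\{S(\beta^t)-E_t\beta^t\}^Td^t\le C\sqrt{D_t},$$
and $D_t\le C$. For $\alpha$ below a small constant, the gaps of $\beta^t+\alpha d^t$ are thus at least $c_1/2$. Taylor's theorem and (2.4) give
$$F(\beta^t+\alpha d^t)\le F(\beta^t)-\alpha(d^t)^T(H_t+E_t)d^t+C\alpha^2D_t.$$
So (2.5) holds for all $\alpha$ below a constant. By induction, $\alpha_t\ge c$ and $F(\beta^{t+1})\le F(\beta^t)-cD_t\le F_0$ for every $t$.

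*Step 4: conclusion.* Apply Lemma 3 with $\beta^\circ=\beta_0$, $\tilde f=f$, $\vartheta=0$ and $t_1=\infty$, enlarging $L$ if necessary. Hoeffding's inequality gives $\|S(\beta_0)\|_\infty\le C\sqrt{\ell/n}$ with probability tending to one. For large $A$, this proves (A1), and also $w^\circ\le w$. Steps 2 and 3 give (A2) and (A4). Taylor's theorem and Lemma 1 give (A3). Since $\Phi_0\le C$, we obtain (3.1). The last assertion follows from $\mathrm E\|S_{\mathcal A}(\beta_0)\|^2\le Cs/n$ and $p\epsilon=o(1/n)$. □

**Proof of Theorem 2.** Note that $\ell\le T$ for large $n$. Under working independence, read $\hat R-\bar R$ as zero below.

*Step 1: local approximation.* By (C1), (C2) and (C4), the eigenvalues of $\bar H$ and $\bar M$ lie in $[c,C]$. Both $H(\beta)$ and $J(\beta)$ are averages of matrices $X_i^TB_iX_i$. Here $B_i$ is bounded and Lipschitz in $(\gamma_i,\hat R)$ on a fixed neighborhood of $(X_i\beta_0,\bar R)$. At that point, both averages have mean $\bar H$, because $\mathrm E(y_i-\pi_i\mid X_i)=0$.

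We also have $\|X_i(\beta-\beta_0)\|\le C\|\beta-\beta_0\|_1$. For any nonrandom $k\le n/\ell$, Lemma 4 therefore gives, with probability tending to one,
$$|u^T(\Lambda-\bar H)v|\le C\Big(\|\beta-\beta_0\|_1+\|\hat R-\bar R\|+\sqrt{k\ell/n}\Big)\|u\|_{(k)}\|v\|_{(k)} \tag{4.11}$$
for all $u,v$, all $\|\beta-\beta_0\|_1\le c$ and $\Lambda\in\{H(\beta),J(\beta)\}$.

*Step 2: the oracle estimator.* Existence follows the fixed point argument of [23]. The vector $S(\beta_0)$ is linear in the finitely many entries of $\hat R^{-1}$. Its coefficients are averages of independent centered vectors whose one-dimensional projections are uniformly sub-Gaussian. In particular, $\|S_{\mathcal A}(\beta_0)\|=O_p(\sqrt{s/n})$.

If $v$ is supported on $\mathcal A$ and $\|v\|\le\sqrt{sT/n}$, then $\|v\|_1=o(1)$. By (4.11) with $k=s+1$, the map $v\mapsto-S_{\mathcal A}(\beta_0+v)$ is strongly monotone on this ball, and
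$$v^TS(\beta_0+v)\le\|S_{\mathcal A}(\beta_0)\|\,\|v\|-c\|v\|^2.$$
With probability tending to one, the right side is negative on the boundary. By Brouwer's theorem there is a root $\hat v=\hat\beta^{\rm or}-\beta_0$. It is unique, and $\|\hat v\|=O_p(\sqrt{s/n})$.

Let $\mathcal U$ be a nonrandom family of at most $p+1$ vectors, each with bounded norm and at most $s+1$ nonzero entries. Then $\max_{i,\,u\in\mathcal U}\|X_iu\|=O_p(\sqrt\ell)$. Uniformly over $\mathcal U$, the second-order Taylor remainder of $u^TS(\beta_0+\hat v)$ is at most
$$\frac Cn\sum_i\|X_iu\|\,\|X_i\hat v\|^2=O_p(s\sqrt\ell/n).$$
By (4.11), $u^T\{J(\beta_0)-\bar H\}\hat v$ obeys the same bound. Linearity in $\hat R^{-1}$ gives $u^T\{S(\beta_0)-\bar S(\beta_0)\}=O_p(\sqrt{s\ell}/n)$, again uniformly. By (C5),
$$\max_{u\in\mathcal U}\big|u^T\{S(\hat\beta^{\rm or})-\bar S(\beta_0)+\bar H\hat v\}\big|=o_p(n^{-1/2}). \tag{4.12}$$

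Include in $\mathcal U$ the columns of $\bar H_1^{-1}$, padded with zeros. For each $j\in\mathcal N$, also include the vector equal to $1$ at $j$, to $-\bar H_1^{-1}\bar H_{\mathcal Aj}$ on $\mathcal A$, and to zero elsewhere. With probability tending to one, $\max_{u\in\mathcal U}|u^T\bar S(\beta_0)|\le C\sqrt{\ell/n}$. Thus (4.12) yields
$$\|\hat\beta^{\rm or}-\beta_0\|_\infty+\|S_{\mathcal N}(\hat\beta^{\rm or})\|_\infty\le C\sqrt{\ell/n}. \tag{4.13}$$
Finally, take $u=\bar M_1^{-1/2}v_n$, padded with zeros. The summands of $u^T\bar S(\beta_0)$ have variance one and bounded fourth moments. Lyapunov's theorem and (4.12) prove (3) with $\hat\beta^{\rm or}$ in place of $\beta^{t_n}$.

*Step 3: application of Lemma 3.* Choose $\mu\le1/4$ with $4\mu\le\lambda_{\min}(\bar H)$, and set $\beta^\circ=\hat\beta^{\rm or}$ and $k=s+\lceil r_n/\zeta^2\rceil$. For large $A$, (4.13) and (C5) give (A1) and $w^\circ=0$. Thus $\omega=p\epsilon\zeta=o(1/n)$. Also,
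$$\frac{k\ell}n\le\frac{(s+1)\ell}n+\frac1T\sqrt{\frac\ell n}=o(T^{-2}).$$

Since $s/n=o(r_n)$, there is a nonrandom $\eta_n\to0$ such that $\Phi_0+\omega+\|\hat v\|^2\le\eta_n^2r_n$ with probability tending to one. Let $t_1$ be the first time at which $\Phi_t>\eta_nr_n$. For $t<t_1$, we have $\Phi_t\le k\zeta^2$ and
$$\|\beta^t-\beta_0\|_1\le\sqrt{s\Phi_t}+\Phi_t/\zeta+\sqrt s\,\|\hat v\|\le3\sqrt{\eta_n}/T.$$
On this $L_1$ ball, the factor multiplying the norms in (4.11) is at most a nonrandom $\nu_n=o(1/T)$, with probability tending to one. So $H$ and $J$ are regular there. This proves (A2), and Lemma 1 shows that the iterates are defined up to time $t_1$.

Take
$$\tilde f(\beta)=-S(\beta^\circ)^T(\beta-\beta^\circ)+\tfrac12(\beta-\beta^\circ)^T\bar H(\beta-\beta^\circ).$$
Then (A3) holds at every point. For $t<t_1$, (4.11) and Lemma 1 give
$$|\{S(\beta^t)+\nabla\tilde f(\beta^t)\}^Td^t|\le5\nu_n\sqrt{\Phi_tD_t},\qquad|(d^t)^T(H_t-\bar H)d^t|\le5\nu_nD_t.$$
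By (2.3) and (2.4),
$$\tilde F(\beta^{t+1})-\tilde F(\beta^t)\le-\tfrac12(d^t)^T(\bar H+E_t)d^t+5\nu_n\big(D_t+\sqrt{\Phi_tD_t}\big)\le-cD_t+C\nu_n^2\Phi_t.$$
This is (A4) with $\vartheta=o(T^{-2})$. If $t_1$ were finite, Lemma 3 would give $\Phi_{t_1}\le C\eta_n^2r_n<\eta_nr_n$, a contradiction. Hence $t_1=\infty$, and the bound in (1) follows.

*Step 4: selection and normality.* For $t\ge CT^2\log n$, we have $\Phi_t\le C(n^{-2}+p\epsilon\zeta)$. Therefore $\|\beta^t-\hat\beta^{\rm or}\|=o(n^{-1/2})$ and $\|\beta^t_{\mathcal N}\|_1=o(1/n)$. Since $w^\circ=0$, the active slopes of $\beta^t$ exceed $a\zeta$ in magnitude. This proves (2), and (3) follows from Step 2.

*Step 5: convergence.* For the same $t$, the matrix $E_t$ vanishes on $\mathcal A$, and $D_t=o(1/n)$ by Lemma 3. For $j\in\mathcal N$, regularity gives
$$|g_j^t|\le|S_j(\beta^\circ)|+C(\sqrt{\Phi_t}+\sqrt{D_t})\le\zeta/8.$$
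By (4.1), $|\beta_j^{t+1}|\le(\epsilon+|\beta_j^t|)/8$. Eventually, therefore, $|\beta_j^t|\le\epsilon$, and the weight $e_j^t$ lies in $[\zeta/(2\epsilon),\zeta/\epsilon]$. Now
$$(H_{t+1}+E_{t+1})d^{t+1}=\{S(\beta^{t+1})-S(\beta^t)+H_td^t\}+(E_t-E_{t+1})\beta^{t+1}.$$
For $j\in\mathcal N$, the $j$th entry of the last term equals
$$g_j^t\,\frac{|\beta_j^{t+1}|-|\beta_j^t|}{\epsilon+|\beta_j^{t+1}|},$$
which is at most $e_j^{t+1}|d_j^t|/8$ in magnitude.

Put $N_t^2=(d^t)^T(\bar H+E_t)d^t$. Taking the inner product with $d^{t+1}$ and using (4.11), we get
$$(1-C\nu_n)N_{t+1}^2\le(C\nu_n+\sqrt2/8)N_tN_{t+1}.$$
So $N_{t+1}\le N_t/2$ for all large $t$. The steps are summable, and the iterates converge. □

**Proof of Corollary 1.** Under (C5) we have $w=0$. By Theorem 1, the output of Stage I has $\Phi(\cdot\,;\beta_0)=O_p(s/n)=o_p(r_n)$. Thus (3.2) holds. □

**Proof of Theorem 3.** Take $\tilde f(\beta)=\beta^TH\beta/2-b^T\beta$. Let $t_1$ be the first time at which $\Phi_t>c_2k\zeta^2$, where $c_2<1$ is a small constant and $c\le c_2$. For $t<t_1$, Lemma 1 shows that $d^t$ is well defined. Since $(\beta^t)^TE_t\beta^t\le\Phi_t+as\zeta^2$, it also gives
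$$\mu D_t\le\{S(\beta^\circ)-H\Delta^t-E_t\beta^t\}^Td^t\le C\big(c\zeta\sqrt k+\sqrt{\Phi_t}+\zeta\sqrt s\big)\sqrt{D_t}.$$
So $D_t\le Cc_2k\zeta^2$. If $c_2$ is small enough,
$$\Phi_{t+1}\le2\Phi_t+2D_t+2\zeta\sqrt{kD_t}\le k\zeta^2.$$

Lemma 1 now gives (A3) for all $t\le t_1$. Conditions (A1) and (A2) hold for small $c$. By (2.4), a full step decreases $\tilde F$ by at least $(d^t)^T(H+E_t)d^t/2\ge\mu D_t/2$. Thus (A4) holds with $\vartheta=0$, after enlarging $L$. If $t_1$ were finite, Lemma 3 would give $\Phi_{t_1}\le C(\Phi_0+\omega)\le Cck\zeta^2$. This is impossible when $c$ is small relative to $c_2$. Hence $t_1=\infty$, and Lemma 3 proves the theorem. □

**Remark 5.** Some dependence on $T$ is unavoidable. In Stage I, Step 3 of the proof of Theorem 1 gives $|g_j^t|\le C$. By (4.1), $\epsilon+|\beta_j^t|$ then grows by a factor of at most $1+C/\zeta$ per step while $|\beta_j^t|\le\zeta$. Starting from the empty model, no slope can exceed $\zeta$ before $\log(\zeta/\epsilon)/\log(1+C/\zeta)$ iterations. A small step alone is therefore not a reliable reason to stop. By (4.4), a small $D_t$ does certify an error of order $D_t+\omega$ if also $\|g^t\|_\infty\le2\zeta$.

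## 5. An illustrative example

This section shows analytically that the GEE iteration can miss a strong signal when it is started at the empty model without Stage I.

Let $q=1$, $m=3$ and $p=2$. The covariate values of subject $i$ are $\xi_ix$, where $x=(1,1,-3)^T$ and $\xi_i=\pm1$ with equal probability. The responses are conditionally independent, with $\phi_0=0$ and $\delta_0=\log3$. Let $\hat R=R$ be exchangeable with correlation $-53/107$. This matrix is positive definite, and $R^{-1}$ is a positive multiple of $I+53\,\mathbf 1\mathbf 1^T$. Take $\epsilon=(np)^{-2}$ and any $\zeta\to0$ with $\zeta\ge A\sqrt{\ell/n}$. Conditions (C1)–(C5) hold for large $n$, so Corollary 1 applies.

**Proposition 1.** In this example, run (2.3) with working correlation $R$ from $\beta^0=0$, using any step lengths in $(0,1]$. With probability tending to one, $|\delta^t|\le\epsilon$ for all $t$.

*Proof.* We have $\mathrm E(y_i-\mathbf 1/2\mid\xi_i)=\xi_ib$, where $b=(1/4,1/4,-13/28)^T$. The intercept component of $\mathrm ES(0)$ vanishes by symmetry. The slope component vanishes because
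$$x^Tb+53(\mathbf 1^Tx)(\mathbf 1^Tb)=\tfrac{53}{28}-\tfrac{53}{28}=0.$$
Hence $\|S(0)\|=O_p(n^{-1/2})$.

Put $b_n=\ell^{1/4}n^{-1/2}$ and $\mathcal C=\{|\phi|\le b_n,\ |\delta|\le\epsilon\}$. When $\delta=0$, each $A_i$ is a multiple of the identity, so $\partial S/\partial\phi$ is minus the first column of $H$. Uniformly on $\mathcal C$, therefore,
$$\|S(\beta)+H(\beta)\beta\|\le\|S(0)\|+C(b_n^2+\epsilon)=o_p(b_n).$$

The full step $\beta^+=\beta+d$ solves $(H+E)\beta^+=S+H\beta$, and $H\succeq cI$ on $\mathcal C$. Thus $\|\beta^+\|=o_p(b_n)$ and $e_2|\delta^+|=o_p(b_n)$, uniformly on $\mathcal C$. Since $e_2\ge\zeta/(2\epsilon)$ and $b_n=o(\zeta)$, the full step maps $\mathcal C$ into itself with probability tending to one. The set $\mathcal C$ is convex, so the same holds for every shorter step. □

In this example the two-stage procedure selects the covariate with probability tending to one, whereas the GEE iteration started at zero discards it. The existence of an oracle solution therefore does not by itself justify the computed estimate.
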